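# Collaborative Learning Without a Mediator: Pool-and-Share Has Asymptotically Efficient Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ strategic agents who pay to collect data and may misreport it. Forwarding every submission to everyone ("pool and share") is the standard example of a mechanism ruined by free-riding. Existing remedies use a trusted mediator who checks submissions and punishes poor ones. We show that unmodified pool-and-share has exact Nash equilibria whose social penalty approaches the global minimum. In these equilibria, each agent encodes her data so that only someone who has collected enough data of her own can read it.

For normal mean estimation, the penalty ratio is $1+O(\log\log m/\log m)$, compared with the known ratio of 2 with a mediator. For Gaussian process regression with any bounded kernel of infinite rank, and for a general class of problems with power-law learning curves, the ratio tends to 1 as the cost per sample tends to 0, for every fixed $m\ge2$. For agents who can run different experiments on many independent tasks, we prove a folk theorem that needs only statistical dependence between their data.

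## 1 Introduction

A dataset is paid for once and can then serve any number of organizations. Organizations with a common learning problem should therefore split the work of collection. However, each would prefer to let the others pay, and a requirement to contribute can be met with fabricated data.

Chen, Zhu and Kandasamy [1, 2] formalized this problem for normal mean estimation. They observe that pool-and-share loses a factor of order $\sqrt m$ in equilibrium. They then design a mediator who compares submissions and adds noise to what she returns, and this loses a factor of at most 2. Kandasamy's talk [1] names supervised learning and experiment design as the next goals. It also identifies an obstacle: when agents have different capabilities, nobody else may hold data against which a submission can be checked.

This program assumes that someone must check submissions and ration the results. We show that this is unnecessary. The $\sqrt m$ loss is correct when agents post raw data, which is a *substitute* for the reader's own. But the strategy space of [1, 2] lets an agent post any function of her data, and some functions are *complements* to the reader's own data.

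### 1.1 Summary of main results

**Normal mean estimation (§3).** Each agent posts her sample mean modulo a number $\Delta$. The pool then determines $\mu$ accurately up to a multiple of $\Delta$, and a reader needs her own samples to find the multiple. In the model of [1, 2], this gives a symmetric pure equilibrium with penalty ratio $1+O(\log\log m/\log m)$ (Theorem 1). In particular, the description of the equilibria of pool-and-share in [2, §2] does not extend beyond truthful submissions.

**Supervised learning (§4).** In a general Bayesian problem, each agent hides her dataset in a list of simulated ones. For a suitable list length, a reader who collects slightly more than her share recovers all the real datasets. A reader who collects less than her share gains almost nothing. Pool-and-share is then asymptotically efficient, even with two agents (Theorem 2).

**Asymmetric capabilities (§5).** Let agents differ in their experiments, costs and targets. With many tasks, one round of direct messages sustains every division of work that is strictly individually rational and satisfies a connectivity condition (Theorem 3). No two agents need to sample the same distribution.

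### 1.2 Related work

*Data sharing.* Karimireddy et al. [3] and Hakim et al. [4] deter free-riding by tying access to the amount of data contributed, which they take to be genuine. The closest works allow fabrication. They are [2], its extension to heterogeneous costs [5], and a mechanism for general distributions based on a two-sample statistic [6]. All three use a mediator who compares submissions. Mediators can often be emulated by communication protocols [7, 8], but these use private channels, several rounds and more than two players. Theorems 1 and 2 use one public message per agent.

*Techniques.* It is known that signals can be complements [9]. Messages that are decodable only with side information come from Slepian and Wolf [10] and Wyner and Ziv [11]. Modular encoding has been used to save communication in distributed mean estimation [12]. Hiding real data among decoys is the idea behind the fuzzy vault [13].

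Our list lengths are analogous to the omniscience rates of Csiszár and Narayan [14]. Lemma 2 combines threshold decoding with a truncated second-moment argument, as used for soft covering [15] and all-or-nothing transitions [16]. Our contribution is to place the decoding threshold at the socially optimal effort, and to show that this produces exact and efficient equilibria.

## 2 Problem Setup

**Strategies and mechanism.** We follow [1, 2]. Agent $i$ chooses a strategy $s_i=(n_i,f_i,h_i)$. She collects a dataset $X_i$ of $n_i$ samples at cost $c_i>0$ each and submits $Y_i=f_i(X_i)$. She receives an allocation $A_i$ and outputs the estimate $h_i(X_i,Y_i,A_i)$. The pool-and-share mechanism $M_{\rm pool}$ forwards the submissions unchanged:
$$A_i=(Y_j)_{j\ne i}.$$
All costs equal $c$, except in §5.

**Agent penalty.** In §3, samples are drawn from $\mathcal N(\mu,\sigma^2)$ and
$$p_i=\sup_{\mu\in\mathbb R}\mathbb E_\mu(h_i-\mu)^2+cn_i .$$
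In §4 and §5, a parameter $\theta$ is drawn from a common prior, samples are independent given $\theta$, and
$$p_i=\mathbb E\|h_i-\psi_i(\theta)\|^2+c_in_i .$$
The target $\psi_i$ takes values in a separable Hilbert space and has a finite fourth moment. In these two sections submissions may use private randomness. All spaces are standard Borel.

**Desiderata.** We seek a Nash equilibrium with a small *penalty ratio* PR. This is the social penalty $\sum_ip_i$ divided by its infimum over all mechanisms and strategies, with no incentive constraints. We also require *individual rationality* (IR): $p_i$ should not exceed the best penalty $p_i^{\rm IR}$ that agent $i$ can get alone. Every equilibrium of $M_{\rm pool}$ is IR, since an agent can ignore her allocation.

The following lemma turns approximate risk bounds into exact equilibria. Give each agent $j$ a quota $\nu_j$ and a posting rule that uses only her *first* $\nu_j$ samples. Let $R_i(n)$ be the least estimation error agent $i$ can obtain from $n$ samples of her own and the others' posts.

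**Lemma 1.** *Suppose that $R_i(n)$ is attained whenever it is finite. Suppose also that for each $i$ there is $n_i^+\ge\nu_i$ with*
$$R_i(n_i^+)+c_in_i^+<R_i(n)+c_in\qquad\text{for all }n<\nu_i .$$
*Then there is a Nash equilibrium in which each agent collects at least $\nu_i$ samples, follows her posting rule, and has penalty at most $R_i(n_i^+)+c_in_i^+$.*

*Proof.* Let agent $i$ collect the smallest $n$ minimizing $R_i(n)+c_in$, and use an optimal estimator. This $n$ is at least $\nu_i$, so she can follow her posting rule. Her allocation depends neither on her own strategy nor on samples the others collect beyond their quotas. Hence any strategy with $n'$ samples has penalty at least $R_i(n')+c_in'$. ∎

In the Bayesian setting, the posterior mean attains $R_i(n)$, and randomized deviations do not help by linearity. For the maximum risk we check both facts in §3.1.

## 3 Method and Results for Normal Mean Estimation

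As in [2], we take $n^\star=\sigma/\sqrt{cm}$ to be a positive integer. The global minimum of the social penalty is $2mcn^\star$. We will use the identity $cn^\star=\sigma^2/(mn^\star)$.

**Recommended strategies.** Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Let $t$ be the largest solution of $t^2\bar\Phi(t)=2/m$. It exists for large $m$, and $t^2\sim2\log m$. Put
$$n_0=n^\star-\tfrac12,\qquad \Delta=2t\sigma/\sqrt{n_0}.$$
Agent $j$ posts the single number
$$Y_j=(\text{mean of her first }n^\star\text{ samples})\bmod\Delta. \tag{1}$$

**Design choices.** A reader picks the wrong multiple of $\Delta$ when her own mean is off by about $\Delta/2$. This is a large deviation, so its probability is very sensitive to her sample size. We choose $\Delta$ so that the resulting error is prohibitive below $n^\star$ and negligible slightly above it.

**Theorem 1.** *There are absolute constants $m_0$ and $C$ such that, for $m\ge m_0$, $M_{\rm pool}$ has a symmetric pure Nash equilibrium with posts (1) and*
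$$\mathrm{PR}\le1+C\,\frac{\log\log m}{\log m}.$$

### 3.1 Proof of Theorem 1

We apply Lemma 1 with quota $n^\star$. Write the reader's own sample mean as $\bar X=\mu+\xi$.

**Step 1: A minimax estimator exists.** Let $n\ge1$ and $W=((Y_j-\bar X)\bmod\Delta)_{j\neq i}$. The pair $(\bar X,W)$ is sufficient, and the law of $(\xi,W)$ does not depend on $\mu$. The Pitman estimator $\bar X-\mathbb E[\xi\mid W]$ therefore has constant risk $\mathbb E\operatorname{Var}(\xi\mid W)$.

Put the uniform prior on $[-T,T]$ and restrict to the event $\{|\bar X|\le T-K,\ |\xi|\le K\}$. This shows that every estimator has Bayes risk at least
$$(1-K/T)\,\inf_g\mathbb E\big[(g(W)+\xi)^2;\,|\xi|\le K\big].$$
As $T\to\infty$ and then $K\to\infty$, this tends to $\mathbb E\operatorname{Var}(\xi\mid W)$. So the Pitman estimator attains $R(n)$.

For $n=0$, the pool reveals at most $\mu\bmod\Delta$, and the Bayes risk tends to $\infty$. The same priors work for every $n$, so randomizing $n$ cannot help either.

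**Step 2: Collecting too little is costly.** Let $n<n^\star$, so $n<n_0$. The posts have the same law under $\mu=0$ and $\mu=\Delta$. The two densities of the reader's information therefore have overlap $\int\min(p_0,p_\Delta)=2\bar\Phi(\Delta\sqrt n/(2\sigma))\ge2\bar\Phi(t)$. Averaging the two risks and using $h^2+(h-\Delta)^2\ge\Delta^2/2$ gives
$$R(n)\ge\frac{\Delta^2}{2}\bar\Phi(t)=\frac{4\sigma^2}{mn_0}\ge4cn^\star. \tag{2}$$

**Step 3: Slightly more data unlocks the pool.** Let $\varepsilon=4\log t/t^2$ and $n^+=\lceil(1+\varepsilon)n_0\rceil$. Then $n^\star\le n^+\le(1+2\varepsilon)n^\star$, as one sees by treating the cases $\varepsilon n_0\le\frac12$ and $\varepsilon n_0>\frac12$ separately.

Let $\bar X_j$ be the mean in (1), and put $\omega_j=2\pi(\bar X_j-\mu)/\Delta$. These variables are independent $\mathcal N(0,w)$, where
$$w=\frac{4\pi^2\sigma^2}{n^\star\Delta^2}\in\Big[\frac{\pi^2}{2t^2},\frac{\pi^2}{t^2}\Big].$$
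Let $\bar C$ and $\bar S$ be the averages of $\cos\omega_j$ and $\sin\omega_j$ over the $m-1$ other agents. Define $E=\{\bar C\ge1-w,\ |\bar S|\le t^{-4}\}$. Since $\mathbb E\cos\omega_j\ge1-w/2$, Hoeffding's inequality gives, for large $m$,
$$\mathbb P(E^c)\le3e^{-(m-1)t^{-8}/2}\le m^{-2}.$$

From the posts, the reader can compute the circular mean $\frac{\Delta}{2\pi}\arg\sum_{j\neq i}e^{2\pi \mathrm iY_j/\Delta}$. It equals $\mu+e$ modulo $\Delta$, where $e=\frac\Delta{2\pi}\arg(\bar C+\mathrm i\bar S)$. On $E$,
$$|e|\le\frac{\Delta}{2\pi}\cdot\frac{|\bar S|}{1-w}\le\frac{\Delta}{2}t^{-4}.$$

Let the reader collect $n^+$ samples, and let $h$ be the point of $\mu+e+\Delta\mathbb Z$ nearest to $\bar X$. We always have $|h-\mu|\le|\xi|+\Delta/2$. If $E$ holds and $|\xi|<\frac\Delta2(1-t^{-4})$, then $h=\mu+e$. Since $\xi$ is independent of $E$,
$$\mathbb E(h-\mu)^2\le\frac{\Delta^2\,\mathbb E\bar S^2}{4\pi^2(1-w)^2}+\frac{\mathbb E(|\xi|+\Delta/2)^2}{m^2}+9\,\mathbb E\big[\xi^2;\,|\xi|\ge\tfrac\Delta2(1-t^{-4})\big].$$

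We have $\mathbb E\bar S^2\le w/(m-1)$, so the first term is at most $(1+O(t^{-2}))cn^\star$. The second term is $O(t^2/m)\,cn^\star$.

In the third term, the threshold is at least $u=t\sqrt{1+\varepsilon}\,(1-t^{-4})$ standard deviations. For large $m$ we have $u\le2t$ and $u^2\ge t^2+\varepsilon t^2-1$. Also $t\varphi(t)\le2t^2\bar\Phi(t)=4/m$. The third term is therefore at most
$$\frac{18\sigma^2}{n^+}\big(u\varphi(u)+\bar\Phi(u)\big)=O\Big(\frac{\sigma^2}{mn^\star}e^{-\varepsilon t^2/2}\Big)=O(t^{-2})\,cn^\star .$$

Altogether, $R(n^+)+cn^+\le(2+2\varepsilon+O(t^{-2}))\,cn^\star$. For large $m$ this is below the bound (2). Lemma 1 now gives the theorem, because $\varepsilon=O(\log\log m/\log m)$. ∎

## 4 Collaborative Supervised Learning

We now turn to general Bayesian problems, where there is no mean to reduce modulo $\Delta$.

### 4.1 Hiding a dataset among decoys

**Recommended strategies.** Let $X_j$ now denote agent $j$'s first $\nu_j$ samples. Her post is built as follows.

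1. She simulates $L_j-1$ independent *decoys*. Each is a dataset of size $\nu_j$, generated from a fresh parameter drawn from the prior.
2. She inserts $X_j$ among them at a uniformly random position.
3. She posts the resulting list $B_j$.

**Design choices.** A single list says nothing about which entry is real. The real datasets stand out only because they share a parameter with each other and with the reader's data. A reader with too little data finds many combinations of decoys that fit just as well.

To make this precise, number the other agents $1,\dots,k$, and let $Z$ be the reader's data. Write $X=(X_j)_{j\le k}$ and $B=(B_j)_{j\le k}$. Assume that the law of $(Z,X)$ is absolutely continuous with respect to the product of its $k+1$ marginals. For $S\subseteq[k]$, let $g_S$ be the density of $(Z,X_S)$ with respect to the product of its marginals. Define
$$\tau_S=\log g_S(Z,X_S),\qquad \ell(S)=\sum_{j\in S}\log L_j .$$
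For the reader's target $\psi$ and any random variable $W$, define
$$\operatorname{mmse}(W)=\mathbb E\|\psi-\mathbb E[\psi\mid W]\|^2,\qquad q(W)=\big(\mathbb E\|\psi-\mathbb E[\psi\mid W]\|^4\big)^{1/2}.$$

**Lemma 2 (all or nothing).** *For every $k\ge1$ and $\zeta>0$ there are $\delta,\gamma>0$, depending only on $k$ and $\zeta$, with the following properties.*

*(a) Suppose that, with probability at least $1-\delta$, we have $\tau_{[k]}-\tau_S\ge\ell([k]\setminus S)+\gamma$ for all $S\ne[k]$. Then*
$$\operatorname{mmse}(Z,B)\le\operatorname{mmse}(Z,X)+\zeta q(Z).$$

*(b) Suppose that, with probability at least $1-\delta$, we have $\tau_S\le\ell(S)-\gamma$ for all $S\neq\emptyset$. Then for every function $Z'$ of $Z$,*
$$\operatorname{mmse}(Z',B)\ge\operatorname{mmse}(Z')-\zeta q(Z').$$

The proof is in Appendix A. Part (b) is stronger than failure to decode: it says that the lists barely improve the reader's estimate at all.

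### 4.2 Result

Let all agents have the same sampling distribution $P_\theta$ and the same target $\psi$. For a sample $X^n$ of size $n$, with marginal law $P^n$, define
$$r(n)=\operatorname{mmse}(X^n),\qquad\iota_n=\log\frac{dP_\theta^n}{dP^n}(X^n),\qquad I_n=\mathbb E\iota_n,\qquad J_n=I_{n+1}-I_n .$$
Thus $r(n)$ is the learning curve, and $J_n$ is the excess log loss of the Bayes predictor. Both are nonincreasing. We treat two classes of problems.

**(i) Gaussian process regression.** The target is a function $\psi=\sum_j\theta_j\phi_j\in L^2(\rho)$, with independent $\theta_j\sim\mathcal N(0,1)$. A sample is $(x,\psi(x)+\mathcal N(0,\sigma^2))$ with $x\sim\rho$. We assume that $\sup_x\sum_j\phi_j(x)^2<\infty$ and that the $\phi_j$ span an infinite-dimensional subspace of $L^2(\rho)$. In other words, the kernel is bounded and has infinite rank. We assume nothing about its smoothness or eigenvalue decay.

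**(ii) Power-law problems.** The data and the prior are arbitrary, subject to three conditions:

- $r(n)\sim a_1n^{-\alpha}$ and $J_n\sim a_2n^{-\beta}$, with $a_1,a_2,\alpha>0$ and $0<\beta<1$;
- $I_n<\infty$ and $\iota_n/I_n\to1$ in probability (information stability);
- $q(X^n)=O(r(n))$.

**Theorem 2.** *Fix $m\ge2$ and a problem of type (i) or (ii). For every $\varepsilon>0$ and all sufficiently small $c$, $M_{\rm pool}$ has a symmetric Nash equilibrium with $\mathrm{PR}\le1+\varepsilon$.*

For comparison, in case (ii) the penalty ratio of working alone tends to $m^{\alpha/(1+\alpha)}$.

### 4.3 Proof of Theorem 2

We use only the following properties, which are verified in Appendix B.

**Lemma 3.** *In both cases there are a constant $C$ and a sequence $D_n\to\infty$ such that:*

- **(P1)** *$r(n)>0$, $r(n)\to0$, $r(n)\le Cr(mn)$ and $q(X^n)\le Cr(n)$.*
- **(P2)** *$(\iota_t-I_t)/D_n\to0$ in probability, uniformly over $n\le t\le2mn$.*
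- **(P3)** *For each $\varepsilon>0$ there is $\varepsilon'>0$ such that, for large $n$, if $n\le t\le mn$ and $r(t)\ge(1+\varepsilon)r(mn)$, then $J_t-J_{mn}\ge\varepsilon'D_n/n$.*

It suffices to obtain the ratio $1+4\varepsilon$ for each $\varepsilon\in(0,1)$.

**Step 1: The quota.** Let $N$ minimize $r(N)+cN/m$, and call the minimum $p^{\rm opt}$. Under any mechanism, each estimate is a randomized function of all the samples collected. So the social penalty is always at least $mp^{\rm opt}$.

By (P1), $N\to\infty$ as $c\to0$. Take the quota to be $n=\lceil N/m\rceil$, and put $n^+=\lceil(1+\varepsilon)n\rceil\le 2n$. For small $c$,
$$r(mn)+cn^+\le(1+2\varepsilon)p^{\rm opt},\qquad r(mn)\le p^{\rm opt}. \tag{3}$$

Working alone and posting nothing is an equilibrium, so we may assume that $p^{\rm IR}>(1+4\varepsilon)p^{\rm opt}$. Since $r(n^+)+cn^+\ge p^{\rm IR}$, (3) gives $r(n^+)\ge(1+2\varepsilon)r(mn)$. By (P3),
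$$J_{n^+}-J_{mn}\ge\varepsilon'D_n/n. \tag{4}$$

**Step 2: The list length.** Let $k=m-1$, and let $Z$ consist of $t$ samples. Write $\iota(\cdot)$ for the information density of a dataset, defined as for $\iota_n$. The datasets are independent given $\theta$, and each has finite mutual information with $\theta$. Hence the densities $g_S$ exist, and
$$\tau_S=\iota(Z)+\sum_{j\in S}\iota(X_j)-\iota(Z,X_S). \tag{5}$$
For $|S|=s$ this gives
$$\mathbb E\tau_S=sI_n-F_t(s),\qquad\text{where }F_t(s)=I_{t+sn}-I_t .$$
Because $J$ is nonincreasing, $F_t$ is concave. In particular $F_t(s)\ge\frac skF_t(k)$ for $0\le s\le k$. For the same reason, $F_t(k)\le kI_n$. By (4),
$$G:=F_n(k)-F_{n^+}(k)=\sum_{t=n}^{n^+-1}(J_t-J_{t+kn})\ge(n^+-n)(J_{n^+}-J_{mn})\ge\varepsilon\varepsilon'D_n .$$
Every agent uses the list length $L=\lceil e^\lambda\rceil$, where
$$\lambda=I_n-\frac{F_n(k)+F_{n^+}(k)}{2k}\ge0 .$$
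Note that $\lambda\le\log L\le\lambda+1$.

**Step 3: The threshold lies between $n$ and $n^+$.** For $t=n$ and $s\ge1$,
$$\mathbb E\tau_S\le s\Big(I_n-\frac{F_n(k)}k\Big)=s\Big(\lambda-\frac G{2k}\Big)\le\ell(S)-\frac G{2k}.$$
For $t=n^+$ and $s<k$,
$$\mathbb E[\tau_{[k]}-\tau_S]\ge(k-s)\Big(I_n-\frac{F_{n^+}(k)}k\Big)=(k-s)\Big(\lambda+\frac G{2k}\Big)\ge\ell([k]\setminus S)+\frac G{2k}-k .$$
By (5) and (P2), each $\tau_S-\mathbb E\tau_S$ is $o(D_n)$ in probability, whereas $G\ge\varepsilon\varepsilon'D_n\to\infty$. So for any fixed $\zeta$ and all small $c$, Lemma 2(b) applies to a reader with $n$ samples. Likewise, Lemma 2(a) applies to a reader with $n^+$ samples.

**Step 4: Incentives.** For every $t\le n$, Lemma 2(b) and (P1) give
$$R(t)+ct\ge(1-C\zeta)(r(t)+ct)\ge(1-C\zeta)(1+4\varepsilon)p^{\rm opt}.$$
Lemma 2(a), (P1) and (3) give
$$R(n^+)+cn^+\le(1+C^2\zeta)\,r(mn)+cn^+\le(1+2\varepsilon+C^2\zeta)p^{\rm opt}.$$
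For small $\zeta$, the first bound exceeds $(1+3\varepsilon)p^{\rm opt}$ and the second is below it. Lemma 1 completes the proof. ∎

## 5 Asymmetric Data Collection Capabilities

Consider a base problem with a random parameter $\vartheta$. Agent $i$ has her own experiment $P_{i,\vartheta}$, cost $c_i$ and target $\psi_i(\vartheta)$. Each observation has finite mutual information with $\vartheta$.

The agents face $d$ independent copies of this problem. One sample consists of one observation from each copy, and squared errors are averaged over the copies. Each agent may send one separate message to each other agent, and all messages are sent simultaneously. There is still no mediator, and Lemma 1 holds with the same proof.

Fix a division of work $\nu=(\nu_1,\dots,\nu_m)$, and call $\mathcal C=\{i:\nu_i\ge1\}$ the set of collectors. In the base problem, let $X_i$ be agent $i$'s $\nu_i$ observations, and let $X_i'$ be all but the last of them. Let $r_i(\nu)$ be her Bayes risk given everyone's data. We say that $\nu$ is:

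- *strictly IR* if $r_i(\nu)+c_i\nu_i<p_i^{\rm IR}$ for every $i\in\mathcal C$;
- *connected* if $I(X_S;X_{\mathcal C\setminus S}\mid X_i')>0$ for every $i\in\mathcal C$ and every nonempty $S\subseteq\mathcal C\setminus\{i\}$.

**Theorem 3.** *Let $\nu$ be strictly IR and connected, and let $\varepsilon>0$. For all large $d$, there is a Nash equilibrium in which every agent $i$ collects at least $\nu_i$ samples and has penalty at most $r_i(\nu)+c_i\nu_i+\varepsilon$. If all agents have the same experiment and the same quota, $M_{\rm pool}$ has such an equilibrium.*

The proof is in Appendix C. No mechanism that collects $\nu$ can give agent $i$ a penalty below $r_i(\nu)+c_i\nu_i$, even if it can verify every sample.

**Example.** Suppose hospital $i$ can observe only its local mean $\mu_i$, with Gaussian noise, and that $(\mu_1,\dots,\mu_m)$ is Gaussian with covariance $\Sigma$. If the graph of nonzero entries of $\Sigma$ is connected, then every $\nu$ with positive entries is connected.

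To see this, suppose the conditional information vanishes for some $i$ and $S$. The conditional covariance of $X_S$ with $i$'s last observation is then zero, which forces $\Sigma_{ij}=0$ for all $j\in S$. Conditioning on $X_i'$ therefore changes no covariance involving $X_S$. So $\Sigma$ vanishes across the cut defined by $S$, a contradiction.

Some dependence is necessary. If an agent's samples are independent of the pair consisting of her target and the others' data, she can simulate them for free under any mechanism. Theorem 3 does not conflict with the $\Omega(\sqrt m)$ lower bound of [1, 5], which concerns agents who divide their effort among unrelated means.

## 6 Conclusion

In the settings above, nearly optimal data collection is an equilibrium without payments, verification or a mediator. The agents only need a convention for encoding what they share. If a mediator is available, she can do the encoding for them, and submitting raw data becomes an equilibrium with the same penalties.

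The results have limits:

- As in [2], they show that a good equilibrium exists. Bad equilibria remain.
- The incentive to meet the quota is strict, but an agent is indifferent about what she posts, as she always is under $M_{\rm pool}$.
- We do not treat coalitions, whose members could pass on what they decode.
- All three theorems are asymptotic. Theorem 1 needs one number per agent, but Theorems 2 and 3 use a common prior and lists whose length is exponential in the information content of the data.

Finding efficient encodings for supervised learning is a natural next problem.

## Appendix A: Proof of Lemma 2

Let $P$ be the true law of $(Z,X)$, let $Q$ be the product of its marginals, and let $g=g_{[k]}=dP/dQ$. Put
$$U=\psi-\mathbb E[\psi\mid Z],\qquad u(Z,X)=\mathbb E[U\mid Z,X],\qquad\eta=\delta+2^ke^{-\gamma}.$$
Write $\|U\|_p=(\mathbb E\|U\|^p)^{1/p}$, so that $q(Z)=\|U\|_4^2$. The decoys and positions are independent of everything else, so $\mathbb E[U\mid Z,X,B]=u(Z,X)$. For an index tuple $a\in\prod_j[L_j]$, let $B_a$ be the corresponding choice of one entry from each list.

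### Part (a)

Let $T$ be the set of $(z,x)$ on which $g\ge e^{\ell([k]\setminus S)+\gamma}g_S$ for all $S\ne[k]$. Decode by choosing any $a$ with $(Z,B_a)\in T$. The true tuple qualifies with probability at least $1-\delta$.

At most $e^{\ell([k]\setminus S)}$ index tuples agree with the true one exactly on $S$. For each of them, $(Z,B_a)$ has $Q$-density $g_S$. So it lies in $T$ with probability
$$\int_Tg_S\,dQ\le e^{-\ell([k]\setminus S)-\gamma}.$$
By a union bound, decoding fails with probability at most $\eta$.

Let $\tilde X$ be a conditionally independent copy of $X$ given $(Z,B)$. Each of $X$ and $\tilde X$ equals the decoder's output with probability at least $1-\eta$, so $\mathbb P(\tilde X\ne X)\le2\eta$. By Cauchy–Schwarz,
$$\operatorname{mmse}(Z,B)-\operatorname{mmse}(Z,X)=\tfrac12\mathbb E\|u(Z,X)-u(Z,\tilde X)\|^2\le\tfrac12\sqrt{2\eta}\,(2\|U\|_4)^2\le3\sqrt\eta\,q(Z).$$

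### Part (b)

First take $Z'=Z$. Let $V=\mathbb E[U\mid Z,B]$, so that $\operatorname{mmse}(Z)-\operatorname{mmse}(Z,B)=\mathbb E\|V\|^2$.

Let $\tilde Q$ be the law of $(Z,B)$ when every list entry is a decoy. For a function $v(z,x)$, let $Av$ be the average of $(gv)(Z,B_a)$ over all index tuples $a$. The true law of $(Z,B)$ has $\tilde Q$-density $A1$, and $V=Au/A1$. Therefore
$$\mathbb E\|V\|=\mathbb E_{\tilde Q}\|Au\|.$$

Now let $T$ be the set on which $g_S\le e^{\ell(S)-\gamma}$ for all $S\ne\emptyset$. We split $Au$ into three pieces.

*The atypical part.* We have
$$\mathbb E_{\tilde Q}\|A(u1_{T^c})\|\le\mathbb E_P\|u1_{T^c}\|\le\sqrt\delta\,\|U\|_2 .$$

*The mean of the typical part.* Since $\mathbb E_P[u\mid Z]=0$,
$$\mathbb E_{\tilde Q}[A(u1_T)\mid Z]=\mathbb E_P[u1_T\mid Z]=-\mathbb E_P[u1_{T^c}\mid Z].$$
Its expected norm is also at most $\sqrt\delta\,\|U\|_2$.

*The fluctuation of the typical part.* Given $Z$, two terms of $A(u1_T)$ are independent under $\tilde Q$ if their indices differ in every coordinate. If the indices agree exactly on $S\ne\emptyset$, the expected conditional covariance of the two terms is at most
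$$\mathbb E_Q\big\|\mathbb E_Q[gu1_T\mid Z,X_S]\big\|^2=\mathbb E_P\Big[g_S\big\|\mathbb E_P[u1_T\mid Z,X_S]\big\|^2\Big]\le\mathbb E_P\big[g_S\|u\|^21_T\big]\le e^{\ell(S)-\gamma}\|U\|_2^2 .$$
Such pairs form at most a fraction $e^{-\ell(S)}$ of all pairs. So the expected conditional variance of $A(u1_T)$ is at most $2^ke^{-\gamma}\|U\|_2^2$.

Adding the three pieces gives $\mathbb E\|V\|\le3\sqrt\eta\,\|U\|_2$. By Hölder's and Jensen's inequalities,
$$\mathbb E\|V\|^2\le(\mathbb E\|V\|)^{2/3}(\mathbb E\|V\|^4)^{1/3}\le3\eta^{1/3}q(Z).$$

Finally, let $Z'$ be any function of $Z$, with densities $g'_S$ and log-densities $\tau'_S$. We have $\mathbb E_P[g'_S/g_S]\le\mathbb E_Qg'_S=1$. By Markov's inequality, $\mathbb P(\tau'_S>\tau_S+\gamma/2)\le e^{-\gamma/2}$. Thus $Z'$ satisfies the hypothesis of (b) with parameters $(\delta+2^ke^{-\gamma/2},\gamma/2)$, and the bound just proved applies to it.

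Taking $\delta$ small and $\gamma$ large proves both parts. ∎

## Appendix B: Proof of Lemma 3

### Power-law problems

Take $D_n=n^{1-\beta}$. Property (P1) is immediate. Property (P2) follows from information stability, since $I_n\sim a_2n^{1-\beta}/(1-\beta)$.

For (P3), the inequality $r(t)\ge(1+\varepsilon)r(mn)$ forces $mn/t\ge(1+\varepsilon/2)^{1/\alpha}$ for large $n$. The claim then follows from
$$J_t-J_{mn}=a_2(mn)^{-\beta}\big((mn/t)^\beta-1+o(1)\big).$$

### Gaussian process regression

Rescale so that $\sigma=1$. Let $\phi(x)=(\phi_j(x))_j\in\ell^2$ and $\kappa=\sup_x\|\phi(x)\|^2$. For inputs $x_1,\dots,x_n$, let $K_n$ be the Gram matrix, and define
$$H_n=\mathrm{Id}+\sum_{t\le n}\phi(x_t)\phi(x_t)^\top,\qquad v_n(x)=\phi(x)^\top H_n^{-1}\phi(x).$$
The posterior variance $v_n(x)$ lies in $[0,\kappa]$ and is nonincreasing in $n$. The standard Gaussian formulas give
$$r(n)=\mathbb E\,v_n(x_{n+1}),\qquad J_n=\tfrac12\mathbb E\log(1+v_n(x_{n+1})).$$
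Define the effective dimension and its mean by
$$e_n=\operatorname{tr}K_n(\mathrm{Id}+K_n)^{-1}=\operatorname{tr}(\mathrm{Id}-H_n^{-1})=\sum_{t\le n}v_n(x_t),\qquad D_n=\mathbb Ee_n .$$

We use the Efron–Stein inequality in the following form. If $Y$ is a function of independent variables and each $Y_{-t}$ does not depend on the $t$-th of them, then $\operatorname{Var}Y\le\sum_t\mathbb E(Y-Y_{-t})^2$.

**The size of $D_n$.** Let $w_t$ be the posterior variance at $x_t$ when the $t$-th sample is left out. The Sherman–Morrison formula gives $v_n(x_t)=w_t/(1+w_t)$. Hence $D_n/n$ is nonincreasing, and
$$\frac{n\,r(n-1)}{1+\kappa}\le D_n\le n\,r(n-1). \tag{6}$$
Also $D_n$ is nondecreasing and $D_1>0$. With (6), this yields $r(n)>0$ and $r(n)\le(1+\kappa)m\,r(mn)$.

For any $p$, some $p$ of the features are linearly independent in $L^2(\rho)$. By the law of large numbers, the $p$-th largest eigenvalue of $H_n$ tends to infinity almost surely. So $e_n\to\infty$ almost surely, and $D_n\to\infty$.

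The law of large numbers also shows that an infinite sample determines every Fourier coefficient of $\psi$ in $L^2(\rho)$. So $r(n)\to0$ by martingale convergence.

**The fourth moment.** Let $H_{-t}$ be $H_n$ without its $t$-th term. Removing $x_t$ lowers $e_n$ by
$$\frac{\phi(x_t)^\top H_{-t}^{-2}\phi(x_t)}{1+w_t}\le v_n(x_t)\le1 .$$
Efron–Stein gives $\operatorname{Var}e_n\le D_n$, and so $\mathbb Ee_n^2\le(1+1/D_1)D_n^2$.

Given the data, the estimation error is a centered Gaussian element of $L^2(\rho)$ with second moment $\int v_n\,d\rho$. Its fourth moment is at most three times the square of this. Moreover $H_{n+2}\preceq(1+2\kappa)H_n$, so $v_n\le(1+2\kappa)v_{n+2}$. By exchangeability of the inputs,
$$q(X^n)^2\le3\,\mathbb E[v_n(x_{n+1})v_n(x_{n+2})]\le\frac{3(1+2\kappa)^2\,\mathbb Ee_{n+2}^2}{(n+1)(n+2)} .$$
By (6), $D_{n+2}\le(n+2)r(n)$. The right side is therefore $O(r(n)^2)$, which completes (P1).

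**Property (P2).** Let $y$ be the vector of labels and $\xi$ the vector of noise terms. Then
$$\iota_n=\tfrac12\log\det(\mathrm{Id}+K_n)+\tfrac12\big(y^\top(\mathrm{Id}+K_n)^{-1}y-\|\xi\|^2\big).$$
Condition on the inputs and diagonalize $K_n$, with eigenvalues $\lambda_j$. The second term becomes $\frac12\sum_j(a_j^2-b_j^2)$, where the $(a_j,b_j)$ are independent pairs of jointly Gaussian standard normals with squared correlation $1/(1+\lambda_j)$. It has conditional mean $0$ and conditional variance $\sum_j\lambda_j/(1+\lambda_j)=e_n$.

Removing $x_t$ lowers the first term by $\frac12\log(1+w_t)\le w_t/2$. By Efron–Stein and (6), the first term has variance at most $\kappa(1+\kappa)D_n/4$.

Hence $\operatorname{Var}\iota_t=O(D_t)$, and $D_t\le2mD_n$ for $t\le2mn$. Since $D_n\to\infty$, Chebyshev's inequality gives (P2).

**Property (P3).** The function $\log(1+v)$ has derivative at least $1/(1+\kappa)$ on $[0,\kappa]$. Under the hypothesis of (P3), (6) gives
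$$J_t-J_{mn}\ge\frac{r(t)-r(mn)}{2(1+\kappa)}\ge\frac{\varepsilon\,r(mn)}{2(1+\kappa)}\ge\frac{\varepsilon D_n}{2(1+\kappa)(mn+1)} .\qquad∎$$

## Appendix C: Proof of Theorem 3

Agents with $\nu_i=0$ are sent the raw data. Now fix a collector $i$, and number the other collectors $1,\dots,k$. Strict IR implies $k\ge1$. We choose the lists that they send to $i$.

**List lengths.** In the base problem, let $F(S)$ be the mean of $\tau_S$ when $Z=X_i$, and let $F'(S)$ be its mean when $Z=X_i'$. These are finite by (5). Data processing gives $F(S)\ge F'(S)\ge0$. For $j\notin S$, the increment
$$F(S\cup\{j\})-F(S)=I(X_j;X_i,X_S)$$
is nondecreasing in $S$.

For each ordering of $[k]$, assign to $j$ its increment over its predecessors. Let $\lambda_j$ be the average over all orderings, and write $\lambda(S)=\sum_{j\in S}\lambda_j$. This is the Shapley value of $F$, and the next observation is Shapley's argument for convex games [17].

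In every ordering, the increments of the members of $S$ sum to at least $F(S)$, with equality for $S=[k]$. Hence
$$\lambda([k]\setminus S)\le F([k])-F(S). \tag{7}$$
In an ordering that puts a nonempty $S$ last, its increments sum to
$$F([k])-F([k]\setminus S)=F'(S)+I(X_S;X_i,X_{[k]\setminus S}\mid X_i').$$
By connectivity, this exceeds $F'(S)$. Every other ordering gives at least $F'(S)$. So there is $\eta>0$ with
$$\lambda(S)\ge F'(S)+(k+1)\eta\qquad\text{for all }S\ne\emptyset. \tag{8}$$
Agent $j$ sends $i$ a list of length $L_j=\lceil e^{d(\lambda_j-\eta)}\rceil$. By (8), $\lambda_j>\eta$, so $\ell(S)/d\to\lambda(S)-|S|\eta$.

**Incentives.** With $d$ copies, each $\tau_S$ is a sum of $d$ i.i.d. integrable terms. Fix $\zeta>0$ and let $d$ be large. By (7) and the law of large numbers, Lemma 2(a) applies when agent $i$ has $\nu_i$ samples. By (8), Lemma 2(b) applies when she has $\nu_i-1$ samples.

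Since errors are averaged over the copies, $q(\cdot)$ is bounded uniformly in $d$, and Bayes risks given raw data do not depend on $d$. Therefore, as $d\to\infty$,
$$R_i(\nu_i)\le r_i(\nu)+o(1),\qquad R_i(n)+c_in\ge p_i^{\rm IR}-o(1)\quad\text{for all }n<\nu_i .$$
Strict IR and Lemma 1 give the equilibrium.

If all experiments and quotas are equal, then $\lambda_j=F([k])/k$ for every sender and receiver, and one $\eta$ serves them all. Each agent can then post a single public list. ∎
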